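# Near-Optimal Convergence of Actual Play in Monotone Locally Coupled Network Games with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a stochastic Nash equilibrium problem often have to learn the parameters of their objectives from the same actions whose costs they bear. This paper studies locally coupled network games. For these games, Huang and Hu (2022) proved that auxiliary iterates converge almost surely, without a rate, while the actions played only reach a neighborhood of an equilibrium. We propose distributed dynamics that combine nested proximal-point iterations with recursive least squares and repeat an action profile until the estimates are accurate at that profile. For merely monotone games, we prove that the actions played converge almost surely to an equilibrium and, with high probability, have per-player residual $\tilde O(k^{-1/2})$ at all rounds $k$ simultaneously. The exponent is optimal, and the leading term depends only logarithmically on the number of players. We also determine the optimal trade-off between the exponents of play and of parameter identification, and we handle coupled constraints without ever violating them.

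## 1 Introduction

A Nash equilibrium (Nash, 1950) is a profile of decisions from which no player gains by deviating alone. When costs are random and the players minimize their expectations, one speaks of a stochastic Nash equilibrium (SNE). In many models of markets and public goods, a player is affected by the others only through a weighted sum of its neighbors' decisions (Parise and Ozdaglar, 2019). Such models are called locally coupled network games.

Distributed equilibrium seeking with unknown parameters was studied by Jiang et al. (2018) and Lei and Shanbhag (2020). In Meigs et al. (2019), the parameters of a network game are estimated from repeated play. The work closest to ours is Huang and Hu (2022), whose authors couple a proximal-point iteration with least squares. Their main result is the almost-sure convergence of auxiliary iterates and parameter estimates. It assumes either strong monotonicity or monotonicity of an operator augmented with local estimates. Because their exploration is persistent, the actions played do not converge. They leave open the convergence of play, its rate, feasibility under coupled constraints, and nonlinear models.

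Later work gives rates in related settings. For Lipschitz monotone games with noisy gradients, Kim and Alacaoglu (2026) obtain an anytime rate $O(k^{-1/4})$ in expectation for the played profile, without communication or a parametric model. This is the best rate of play we know of that applies to smooth, merely monotone instances of our problem. Their faster variant needs two evaluations with the same noise sample, which play does not provide. Recursive regularization (Allen-Zhu, 2018) attains residual $\tilde O(k^{-1/2})$ for stochastic monotone problems (Chen and Luo, 2024; Alacaoglu, 2026; Ji et al., 2026). These guarantees concern the output, whereas in a game every sampled point is played. Hait et al. (2026) and Zhang (2026) obtain the rate $\tilde O(k^{-1/2})$ for play in two-player zero-sum matrix games with observed actions. Xin et al. (2026) use decaying probing in linear-quadratic network games with stable best responses and, under noise, prove convergence of time averages.

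In this paper, we design new dynamics for the model of Huang and Hu (2022) and strengthen their theorem in three ways. Monotonicity of the game suffices. The actions actually played converge almost surely. Every played profile has residual $\tilde O(k^{-1/2})$, with a leading term that depends on the network size only through $\sqrt{\log N}$ (Theorem 2). Objectives may be nonsmooth and are never shared. With vanishing probing, the parameters are identified as well (Theorem 3), and the exponents obtained cannot be improved (Theorem 4). Proofs and extensions to coupled constraints and nonlinear aggregates are in the appendix.

The main new tool is a solver that tolerates arbitrary bounded errors and keeps the residual small at *every* point it queries (Theorem 1). Its geometrically increasing regularization comes from the recursive regularization literature above. The stabilizing effect of regularization on nonsummable proximal errors is also studied by Le et al. (2026). Our rule for accepting an estimate follows the "knows what it knows" principle of Li et al. (2008), with the confidence sets of Abbasi-Yadkori et al. (2011). Guarantees for all rounds simultaneously were formalized for bandits by Liu et al. (2024).

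*Basic Notations:* $\|\cdot\|$ is the Euclidean norm, $\|v\|_V^2=v^TVv$, and $[u;v]$ is a vertical stack. For a closed convex set $C$, we write $\iota_C$, $N_C$ and $\mathrm{Pj}_C$ for its indicator function, normal cone and projection. $\mathrm{Zer}(T)$ is the zero set of an operator $T$. The symbol $\tilde O$ hides logarithmic factors.

## 2 Preliminaries of Monotone Locally Coupled Network Games

### 2.1 Formulation of the Game

Players $i=1,\dots,N$ are the nodes of a directed graph without self-loops, with maximal out-degree $\bar N^-$. Player $i$ chooses $x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}$, and $x_i^+$ stacks the decisions of its in-neighbors. Put $\mathcal X=\prod_i\mathcal X_i$ and
$$\ell_i(x)=[1;x_i^+],\qquad \bar s_i(x)=\langle w_i^*,\ell_i(x)\rangle .$$
The realized cost of player $i$ is $J_i(x_i;\bar s_i(x)+\xi_i)$, where $\xi_i$ is noise. The player knows $J_i$ and $\mathbb J_i(x_i;s)=\mathbb E[J_i(x_i;s+\xi_i)]$, but not $w_i^*$.

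**Definition 1.** A profile $x^*\in\mathcal X$ is an SNE if each $x_i^*$ minimizes $\mathbb J_i(\cdot\,;\bar s_i(x^*))$ over $\mathcal X_i$.

**Assumption 1 (Communicability).** The graph is connected when directions are ignored, and a rooted spanning tree of depth $\Delta\ge1$ is fixed. After each round of play, adjacent players may exchange one message.

**Assumption 2 (Feasible Sets).** Each $\mathcal X_i$ is nonempty, compact and convex, with diameter at most $R$. Each $\ell_i$ has dimension at most $d$ and norm at most $B$ on $\mathcal X$, and $\|w_i^*\|\le S$.

**Assumption 3 (Local Objectives).** Player $i$ knows a closed interval $\mathcal S_i\supseteq\bar s_i(\mathcal X)$ such that, for all $s,s'\in\mathcal S_i$:

(i) $\mathbb J_i(\cdot\,;s)$ is convex and $G$-Lipschitz on $\mathcal X_i$;

(ii) $\mathbb J_i(\cdot\,;s)-\mathbb J_i(\cdot\,;s')$ is $\kappa|s-s'|$-Lipschitz on $\mathcal X_i$.

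Condition (ii) is the counterpart of Assumption 2(iii) of Huang and Hu (2022), stated in terms of the aggregate. The players know $N$, $\bar N^-$ and the positive constants in our assumptions. For $y\in\mathcal X$ define
$$\Psi(x;y)=\sum_i\mathbb J_i(x_i;\bar s_i(y))+\iota_{\mathcal X}(x),\qquad D=R\sqrt N,\qquad L=\max\{\kappa S\sqrt{\bar N^-},\,G/R\}.$$
Then $\mathcal X$ has diameter at most $D$. By the Cauchy–Schwarz inequality, on $\mathcal X$,
$$\Psi(\cdot\,;y)\text{ is }LD\text{-Lipschitz},\qquad \Psi(\cdot\,;y)-\Psi(\cdot\,;y')\text{ is }L\|y-y'\|\text{-Lipschitz}.\tag{1}$$
For $x\in\mathcal X$, let $\mathbb Tx$ be the subdifferential of $\Psi(\cdot\,;x)$ at $x$, and let $\mathbb Tx=\varnothing$ otherwise. Thus $\mathbb T$ is the pseudo-gradient together with the normal cone, and $\mathrm{Zer}(\mathbb T)$ is the set of SNEs.

**Assumption 4 (Monotonicity).** The operator $\mathbb T$ is monotone.

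Both alternatives in Assumption 5 of Huang and Hu (2022) imply Assumption 4. For the augmented operator, this follows by restricting it to vectors whose local estimates are exact. The converse fails.

**Example 1 (Bilinear game).** Let $N=2$, $\mathcal X_i=[0,1]$, $J_i(x_i;s)=(x_i+1)s$, $\bar s_1=x_2-\frac12$ and $\bar s_2=\frac12-x_1$. The game is monotone but not strongly monotone. The augmented operator is not monotone for any consensus weight $\rho$. Indeed, moving $x_1$ and its estimate by $1$, and the estimate of $x_2$ by $-t$, gives the inner product $-t+\rho t^2$.

We measure a profile by its root-mean-square residual and by the average gain from deviating:
$$\mathrm{res}(x)=\frac{\mathrm{dist}(0,\mathbb Tx)}{\sqrt N},\qquad \mathrm{gap}(x)=\frac{\Psi(x;x)-\min_{y}\Psi(y;x)}{N}.$$
The subgradient inequality gives $\mathrm{gap}(x)\le R\,\mathrm{res}(x)$.

### 2.2 Distributed Solution via Nested Proximal-Point Iterations with Inexact Aggregates

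For $\mu>0$ and an anchor $c$, let
$$\mathbb T_{\mu,c}\,x=\mathbb Tx+\mu(x-c),\qquad r_{\mu,c}(x)=\mathrm{dist}(0,\mathbb T_{\mu,c}\,x).$$
This operator has a unique zero $x_{\mu,c}$ (Appendix A). Suppose for now that a procedure $\mathrm{Query}(z)$ gives each player a number $\hat s_i\in\mathcal S_i$. We call $\kappa\|\hat s-\bar s(z)\|$ the *error* of this answer. Fix an integer $q\ge2$ and set
$$\Lambda=12q^3,\qquad K=1+\lceil q\ln(2q\Lambda)\rceil.\tag{2}$$

> **Subroutine 1: Distributed Nash Equilibrium Seeking, $\mathrm{Seek}(h,\mu,c,x)$**
>
> Set $y^0=x$. For $t=0,\dots,K-1$:
>
> - If $h=0$, obtain $\hat s=\mathrm{Query}(y^t)$, and let each player compute
> $y_i^{t+1}=\arg\min_{v\in\mathcal X_i}\{\mathbb J_i(v;\hat s_i)+\frac\mu2\|v-c_i\|^2\}$.
> - If $h\ge1$, set $y^{t+1}=\mathrm{Seek}\big(h-1,\ q\mu,\ \frac1qc+(1-\frac1q)y^t,\ y^t\big)$.
>
> Return $y^K$.

A call of height $h$ makes $K^{h+1}$ queries. Apart from these, each player works only with its own coordinates. The next theorem is proved in Appendix A.

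**Theorem 1.** *Suppose Assumptions 2 to 4 hold. Let $1\le H\le q-1$, $q^H\mu\ge2L$ and $c,x\in\mathcal X$. Suppose that $r_{\mu,c}(x)\le\Lambda\epsilon$ and that every answer during $\mathrm{Seek}(H,\mu,c,x)$ has error at most $\epsilon$. Then:*

*(i) the output $x'$ satisfies $\mu\|x'-x_{\mu,c}\|\le3\epsilon$ and $r_{\mu,c}(x')\le6q^2\epsilon$;*

*(ii) every queried point $z$ satisfies*
$$r_{\mu,c}(z)\le8q\Lambda\epsilon,\qquad \|z-x_{\mu,c}\|\le\|x-x_{\mu,c}\|+\frac{9\Lambda\epsilon}{q\mu}.$$

The errors may be adversarial, so the estimated game need not be monotone.

## 3 Parameter Learning Model

In round $k=1,2,\dots$, the players play $x^{(k)}$. Player $i$ observes its realized cost and its in-neighbors' actions, and hence $\ell_i^{(k)}=\ell_i(x^{(k)})$.

**Assumption 5 (Parameter Learning).** For each player $i$:

(i) $J_i(x_i;\cdot)$ is injective for every $x_i\in\mathcal X_i$;

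(ii) $\mathbb E[\exp(b\xi_i^{(k)})\mid\mathcal F_k]\le\exp(b^2\sigma^2/2)$ for all $k$ and all real $b$, where $\mathcal F_k$ is generated by the earlier rounds and $x^{(k)}$.

By (i), the player recovers $s_i^{(k)}=\bar s_i(x^{(k)})+\xi_i^{(k)}$. It maintains, by rank-one updates,
$$V_i^{(k)}=I+\sum_{t\le k}\ell_i^{(t)}(\ell_i^{(t)})^T,\qquad \hat w_i^{(k)}=(V_i^{(k)})^{-1}\sum_{t\le k}s_i^{(t)}\ell_i^{(t)},\qquad u_i^{(k)}=\|\ell_i^{(k)}\|^2_{(V_i^{(k)})^{-1}}.\tag{3}$$
Fix $\delta\in(0,1)$ and put
$$\Gamma_k=d\ln(1+kB^2),\qquad \beta_k=S+\sigma\sqrt{\Gamma_k+2\ln(Nk/\delta)}.$$
The following standard facts are verified in Appendix B.

**Lemma 1.** *Suppose Assumptions 2 and 5 hold. Under any rule of play:*

*(i) with probability at least $1-\delta$, $\|\hat w_i^{(k)}-w_i^*\|_{V_i^{(k)}}\le\beta_k$ for all $i$ and $k$, and almost surely this holds for all $i$ and all large $k$;*

*(ii) $\sum_{t\le k}u_i^{(t)}\le\Gamma_k$ for all $i$ and $k$.*

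We answer a query by playing the queried profile until the network's total uncertainty there is small. No identifiability condition is needed, since accuracy is never required at a profile that is not played.

> **Subroutine 2: Aggregate Estimation, $\mathrm{Query}(z)$ with tolerance $\epsilon$**
>
> Play $z$ for a block of $2\Delta$ rounds, updating (3) after every round. Let $k$ be the first round of the block.
>
> 1. In the first $\Delta$ message exchanges, sum the numbers $u_i^{(k)}$ up the tree.
> 2. The root accepts the block if $\kappa^2\beta_k^2\sum_iu_i^{(k)}\le\epsilon^2$. It broadcasts its decision in the last $\Delta$ exchanges.
> 3. If the block is accepted, each player returns $\hat s_i=\mathrm{Pj}_{\mathcal S_i}\langle\hat w_i^{(k)},\ell_i(z)\rangle$. Otherwise, start another block.

Each tree edge carries one real number and one bit per block. If the inequalities of Lemma 1(i) hold at round $k$, then $|\hat s_i-\bar s_i(z)|^2\le\beta_k^2u_i^{(k)}$, so an accepted answer has error at most $\epsilon$.

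## 4 Learning Dynamics and Convergence Analysis

The complete dynamics run Subroutine 1 in phases, halving the regularization each time.

> **Algorithm 1: Distributed Learning of an SNE with Unknown Parameters**
>
> Choose $c\in\mathcal X$ and set $\hat x^0=c$. In phase $m=1,2,\dots$:
>
> 1. Set $q_m=m+1$, and define $\Lambda_m,K_m$ by (2).
> 2. Set $H_m=\lceil m/\log_2q_m\rceil$, $\mu_m=2^{1-m}L$ and $\epsilon_m=2\mu_mD/\Lambda_m$.
> 3. Compute $\hat x^m=\mathrm{Seek}(H_m,\mu_m,c,\hat x^{m-1})$ with $q=q_m$, answering queries by Subroutine 2 with tolerance $\epsilon_m$.

The index $k$ counts all rounds of play, including those spent waiting for messages. Our main theorem is proved in Appendix B.

**Theorem 2.** *Suppose Assumptions 1 to 5 hold, and let $(x^{(k)})$ be the profiles played by Algorithm 1. For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, with the following properties.*

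*(i) With probability at least $1-\delta$, for all $k\ge1$,*
$$\mathrm{res}(x^{(k)})\le145\,\kappa\beta_k\sqrt{\frac{\Gamma_k}{k}}\,\log_2^4(4k)+C_\alpha LR\Big(\frac\Delta k\Big)^{\alpha}.\tag{4}$$

*(ii) Almost surely, (4) holds for all large $k$, and $x^{(k)}$ converges to the SNE $x^*=\mathrm{Pj}_{\mathrm{Zer}(\mathbb T)}(c)$.*

In particular, the residual and the gap are $O(k^{-1/2}\log^5k)$ almost surely. The first term of (4) involves only local constants and $\sqrt{\ln N}$. For any fixed $\varepsilon>0$ and a suitable $\alpha$, the second term is $O(LRk^{-1/2})$ once $k\ge\Delta^{2+\varepsilon}$. If the game is $\eta$-strongly monotone, then $\|x^{(k)}-x^*\|/\sqrt N\le\mathrm{res}(x^{(k)})/\eta$, although the algorithm does not use $\eta$.

Algorithm 1 need not identify $w^*$. To do so, fix a nonincreasing sequence $\theta_k\in(0,1]$ with limit zero. After round $k$, insert a probing round with profile
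$$\check x^{(k)}=(1-\theta_k)x^{(k)}+\theta_kv^{(k)},$$
where each player draws $v_i^{(k)}$ independently and uniformly from $\mathcal X_i$. Algorithm 1 ignores the inserted rounds. Let $\check w_i^{(k)}$ be the estimate (3) computed from all $2k$ observations.

**Theorem 3.** *Suppose Assumptions 1 to 5 hold and each $\mathcal X_i$ has nonempty interior. Then Theorem 2 remains valid for $(x^{(k)})$. Almost surely, $\check x^{(k)}\to x^*$ and*
$$\mathrm{gap}(\check x^{(k)})=O(\theta_k+k^{-1/2}\log^5k),\qquad \|\check w_i^{(k)}-w_i^*\|=O\big(\theta_k^{-1}\sqrt{\log k/k}\big).$$

Taking $\theta_k$ of order $k^{-1/2}\log^5k$ gives consistent estimates without changing the order of the gap bound. Taking $\theta_k=k^{-a}$ with $0<a<\frac12$ gives the exponent $a$ for play and, up to a logarithm, $\frac12-a$ for identification. Neither the exponent $\frac12$ nor this trade-off can be improved.

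**Theorem 4.** *Let $\mathcal X_i=[0,1]$, and let the noises be independent centered Gaussians with variance $\sigma^2$. Consider any learning rule, even a centralized one.*

*(i) For every network and every $k$, there is a monotone game with $J_i(x_i;s)=(x_i+1)s$ and $\|w_i^*\|\le\sigma$ in which $\mathrm{gap}(x^{(k)})\ge\sigma/(16\sqrt k)$ with probability at least $1/8$.*

*(ii) Consider the strongly monotone two-player games with $J_i(x_i;s)=\frac12x_i^2+(x_i+1)s$, $\bar s_1=wx_2$ and $\bar s_2=1$, where $w\in[0,1]$. Let $a,b>0$. Suppose that for every $w$, almost surely, $\mathrm{gap}(x^{(k)})=O(k^{-a})$ and the rule's estimates satisfy $|\hat w^{(k)}-w|=O(k^{-b})$. Then $a+b\le\frac12$.*

Theorems 3 and 4 are proved in Appendix C.

## 5 Conclusion and Future Directions

Players in a monotone locally coupled network game can learn an equilibrium while every profile they play is nearly as accurate as the statistical limit allows. Appendix D obtains the same exponent under coupled constraints with feasible play at all times, and Appendix E obtains it for analytic nonlinear aggregates.

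Several questions remain. We do not claim that the logarithmic powers or the dependence on $d$ are optimal, and our constants are too conservative for direct use. The acceptance test requires a network-wide sum, and we do not know whether a purely local test can remove $\Delta$ from (4). Finally, the analysis assumes that all players follow the protocol and solve their proximal subproblems exactly.

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.
- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.
- Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.
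- H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. arXiv:2506.03464, 2025.
- L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 25(387), 2024.
- S. Hait, P. Li, H. Luo, and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- Y. Huang and J. Hu. Distributed stochastic Nash equilibrium learning in locally coupled network games with unknown parameters. *L4DC*, PMLR 168:342–354, 2022. arXiv:2204.00100.
- Y. Ji, G. Lan, and J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.
- H. Jiang, U. V. Shanbhag, and S. P. Meyn. Distributed computation of equilibria in misspecified convex stochastic Nash games. *IEEE Trans. Automatic Control*, 2018.
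- J.-H. Kim and A. Alacaoglu. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257, 2026.
- B. K. Le, B. S. Mordukhovich, and M. A. Théra. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, 2026.
- J. Lei and U. V. Shanbhag. Asynchronous schemes for stochastic and misspecified potential games and nonconvex optimization. *Operations Research*, 2020.
- L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.
- J. Liu, Y. Li, R. Wang, and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.
- E. Meigs, F. Parise, and A. Ozdaglar. Learning in repeated stochastic network aggregative games. *IEEE CDC*, 2019.
- J. F. Nash. Equilibrium points in $n$-person games. *PNAS*, 36, 1950.
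- F. Parise and A. Ozdaglar. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. *Games and Economic Behavior*, 114, 2019.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- X. Xin, L. Zhang, J. Lei, W. Zhao, and Y. Hong. Revealing strategic interactions in network games under decaying active probing. arXiv:2604.27318, 2026.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## Appendix

### A. Analysis of the Nested Proximal-Point Iteration

**Lemma 2.** *Let $f_1,f_2$ be convex and continuous on $\mathcal X$ and equal to $+\infty$ outside it. Suppose $f_1-f_2$ is $\lambda$-Lipschitz on $\mathcal X$. Then every $u\in\partial f_1(x)$ is within distance $\lambda$ of $\partial f_2(x)$. Moreover, the minimizers of $f_j+\frac\mu2\|\cdot-c\|^2$, $j=1,2$, are at most $\lambda/\mu$ apart.*

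*Proof.* For $z\in\mathcal X$,
$$f_2(z)+\lambda\|z-x\|-f_2(x)\ge f_1(z)-f_1(x)\ge\langle u,z-x\rangle.$$
Hence $u$ is a subgradient of $f_2+\lambda\|\cdot-x\|$ at $x$, and the sum rule gives the first claim. Consequently, the second regularized function has a subgradient of norm at most $\lambda$ at the minimizer of the first. Strong convexity gives the second claim. ∎

Comparing $\iota_{\mathcal X}$ with $\Psi(\cdot\,;x)$ shows that $\mathrm{dist}(0,\mathbb Tx)\le LD$ on $\mathcal X$. Lemma 2 and (1) also show that
$$\mathscr B_{\mu,c}(y)=\arg\min_x\{\Psi(x;y)+\tfrac\mu2\|x-c\|^2\}$$
is an $(L/\mu)$-Lipschitz self-map of $\mathcal X$. By Brouwer's theorem it has a fixed point, which is a zero of $\mathbb T_{\mu,c}$. Strong monotonicity gives uniqueness of this zero and
$$\mu\|x-x_{\mu,c}\|\le r_{\mu,c}(x).\tag{5}$$
Since $c$ can be any vector, $\mathbb T$ is maximally monotone by Minty's theorem, and its resolvent $c\mapsto x_{\mu,c}$ is nonexpansive.

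For a maximally monotone operator, as $\mu\downarrow0$, either the zero set is empty and $\|x_{\mu,c}\|\to\infty$, or $x_{\mu,c}$ tends to the projection of $c$ onto the zero set (Bauschke and Combettes, 2017, Ch. 23). As $\mathcal X$ is bounded, SNEs exist and
$$\lim_{\mu\downarrow0}x_{\mu,c}=\mathrm{Pj}_{\mathrm{Zer}(\mathbb T)}(c).\tag{6}$$

*Proof of Theorem 1.* For $-1\le h\le H$, define
$$e_h=\Big(2+\frac{h+1}q\Big)\epsilon\le3\epsilon,\qquad \rho_h=\Lambda\epsilon+6q^2(H-h)\epsilon\le2\Lambda\epsilon.$$
Consider a call $\mathrm{Seek}(h,\nu,c',y^0)$ with $0\le h\le H$, and write $r=r_{\nu,c'}$ and $x^\circ=x_{\nu,c'}$. Say that the call is *admissible* if $q^h\nu\ge2L$ and $r(y^0)\le\rho_h$. We prove by induction on $h$ that an admissible call satisfies:

(a) $\nu\|y^K-x^\circ\|\le e_h$ and $r(y^K)\le6q(h+1)\epsilon$;

(b) $r(y^t)\le\rho_{h-1}$ and $\|y^t-x^\circ\|\le\|y^0-x^\circ\|+3\epsilon/\nu$ for $0\le t\le K$, and all calls nested in it are admissible.

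In each case we compare $y^t$ with $\bar y^t=P^ty^0$, where $P$ is a contraction with fixed point $x^\circ$.

*Case $h=0$.* Take $P=\mathscr B_{\nu,c'}$, which is a $\frac12$-contraction. The estimated objective $\sum_i\mathbb J_i(\cdot\,;\hat s_i)$ differs from $\Psi(\cdot\,;y^t)$ on $\mathcal X$ by an $\epsilon$-Lipschitz function. Lemma 2 gives $\|y^{t+1}-Py^t\|\le\epsilon/\nu$. Hence $\|y^t-\bar y^t\|\le2\epsilon/\nu=e_{-1}/\nu$.

Comparing the estimated objective with $\Psi(\cdot\,;y^{t+1})$, and using the optimality condition for $y^{t+1}$, gives
$$r(y^{t+1})\le\epsilon+L\|y^{t+1}-y^t\|\le\epsilon+\tfrac\nu2\|y^{t+1}-y^t\|.\tag{7}$$
By (5), every $\bar y^t$ is within $\rho_0/\nu$ of $x^\circ$. Thus $\nu\|y^{t+1}-y^t\|\le2\rho_0+4\epsilon$, and $r(y^{t+1})\le\rho_0+3\epsilon\le\rho_{-1}$.

*Case $h\ge1$.* The call made from an iterate $y$ concerns the operator
$$\mathbb T_{q\nu,\;c'/q+(1-1/q)y}=\mathbb T_{\nu,c'}+(q-1)\nu(\,\cdot-y).\tag{8}$$
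Let $Py$ be its zero. By nonexpansiveness of the resolvent, $P$ is a $(1-1/q)$-contraction, and it fixes $x^\circ$. The residual of the operator (8) at $y$ equals $r(y)$. Therefore (5) gives
$$\|\bar y^{t+1}-\bar y^t\|\le\|Py^0-y^0\|\le\rho_h/(q\nu).$$

We show by induction on $t$ that $r(y^t)\le\rho_{h-1}$ and $\|y^t-\bar y^t\|\le e_{h-1}/\nu$. Both hold at $t=0$. If they hold at $t$, the call made from $y^t$ is admissible. Claim (a) at height $h-1$ then gives
$$\|y^{t+1}-\bar y^{t+1}\|\le\frac{e_{h-1}}{q\nu}+\Big(1-\frac1q\Big)\frac{e_{h-1}}\nu=\frac{e_{h-1}}\nu$$
and, by (8),
$$r(y^{t+1})\le6qh\epsilon+q\nu\|y^{t+1}-y^t\|.\tag{9}$$
Since $q\nu\|y^{t+1}-y^t\|\le\rho_h+6q\epsilon$ and $h+1\le q$, we obtain $r(y^{t+1})\le\rho_h+6q^2\epsilon=\rho_{h-1}$.

*Completion of the induction.* As $\frac12\le1-\frac1q$, in both cases
$$\|y^t-x^\circ\|\le(1-1/q)^t\|y^0-x^\circ\|+e_{h-1}/\nu.$$
This completes (b). For $t\in\{K-1,K\}$ we have $(1-1/q)^t\le1/(2q\Lambda)$. Also $\nu\|y^0-x^\circ\|\le2\Lambda\epsilon$, so
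$$\nu\|y^t-x^\circ\|\le\epsilon/q+e_{h-1}=e_h.$$
In particular, $\nu\|y^K-y^{K-1}\|\le6\epsilon$. Substitution in (7) or (9) proves (a). The outermost call is admissible, so part (i) follows.

*The queried points.* When $z$ is queried, one call of each height $h=0,\dots,H$ is active. Its modulus is $\nu_h=q^{H-h}\mu$. Let $a_h$ be its current iterate. Then $a_0=z$, and for $h<H$ the call of height $h$ started from $a_{h+1}$. By (b) and (5), both $a_h$ and $a_{h+1}$ are within $2\Lambda\epsilon/\nu_h$ of the zero for that call. Hence, for $1\le h\le H$,
$$\|z-a_h\|\le\sum_{j<h}\frac{4\Lambda\epsilon}{\nu_j}\le\frac{8\Lambda\epsilon}{q\nu_h}.$$
By (8), the operator at height zero is $\mathbb T_{\mu,c}+\sum_{h=1}^H(q-1)\nu_h(\,\cdot-a_h)$. Its residual at $z$ is at most $2\Lambda\epsilon$ by (b). Thus
$$r_{\mu,c}(z)\le(2+8H)\Lambda\epsilon\le8q\Lambda\epsilon.$$
Finally, (b) for the outermost call and the bound on $\|z-a_H\|$ give
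$$\|z-x_{\mu,c}\|\le\|x-x_{\mu,c}\|+\frac{3\epsilon}{\mu}+\frac{8\Lambda\epsilon}{q\mu}.$$
Since $3\le\Lambda/q$, part (ii) follows. ∎

### B. Convergence of the Played Profiles

*Proof of Lemma 1.* Theorem 2 of Abbasi-Yadkori et al. (2011) applies to predictable regressors and conditionally $\sigma$-sub-Gaussian noise. It states that, with probability at least $1-\delta'$,
$$\|\hat w_i^{(k)}-w_i^*\|_{V_i^{(k)}}\le S+\sigma\sqrt{\ln\det V_i^{(k)}+2\ln(1/\delta')}\quad\text{for all }k.\tag{10}$$
We have $\ln\det V_i^{(k)}\le\Gamma_k$. Take $\delta'=\delta/(Nk_0)$ and a union bound over the players. Then the inequalities in (i) hold for all $k\ge k_0$ with probability at least $1-\delta/k_0$. Taking $k_0=1$ and letting $k_0\to\infty$ prove the two assertions of (i).

For (ii), the matrix determinant lemma gives $\det V_i^{(t-1)}=(1-u_i^{(t)})\det V_i^{(t)}$. Since $u\le-\ln(1-u)$, the sum is at most $\ln\det V_i^{(k)}$. ∎

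Let $Q_m=\sum_{j\le m}K_j^{H_j+1}$ be the number of queries in the first $m$ phases.

**Lemma 3.** *On every sample path, if round $k$ belongs to phase $m$, then*
$$k\le4\Delta Q_m+\frac{\kappa^2\beta_k^2N\Gamma_k}{\epsilon_m^2}.\tag{11}$$
*In particular, every phase ends.*

*Proof.* Call a round $t\le k$ *charged* if its query contains a rejected block whose first round $t'$ satisfies $t\le t'\le k$. The uncharged rounds of a query, up to time $k$, lie in at most two blocks. So there are at most $4\Delta Q_m$ uncharged rounds.

For a charged round, $\ell_i^{(t)}=\ell_i^{(t')}$ and $V_i^{(t)}\preceq V_i^{(t')}$. The tolerances decrease and $\beta_k$ increases, so
$$\sum_iu_i^{(t)}\ge\sum_iu_i^{(t')}>\frac{\epsilon_m^2}{\kappa^2\beta_k^2}.$$
Lemma 1(ii) gives $\sum_{t\le k}\sum_iu_i^{(t)}\le N\Gamma_k$, which proves (11). For fixed $m$, the right side of (11) is $o(k)$, so phase $m$ ends. ∎

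*Proof of Theorem 2.* The parameters satisfy $1\le H_m\le q_m-1$ and $q_m^{H_m}\mu_m\ge2L$. Define
$$\varrho_m=\frac{r_{\mu_m,c}(\hat x^{m-1})}{\mu_mD}.$$
Since $\mathrm{dist}(0,\mathbb Tx)\le LD$ on $\mathcal X$, each $\varrho_m$ is finite and $\varrho_1\le1$. Call phase $m$ *accurate* if all its answers have error at most $\epsilon_m$, and *good* if also $\varrho_m\le2$.

*Step 1: good phases.* In an accurate phase, Theorem 1 applies with $\epsilon=\max\{2,\varrho_m\}\mu_mD/\Lambda_m\ge\epsilon_m$. It gives
$$r_{\mu_m,c}(\hat x^m)\le\max\{2,\varrho_m\}\,\mu_{m+1}D/q_m.$$
Halving $\mu_m$ changes the residual by at most $\mu_{m+1}D$. Hence
$$\varrho_{m+1}\le1+\frac{\max\{2,\varrho_m\}}{m+1}.$$
Thus $\varrho_m\le2$ implies $\varrho_{m+1}\le2$. If $\varrho_m>2$ and $m\ge2$, then $\varrho_{m+1}\le\frac56\varrho_m$.

By Lemma 1(i), with probability at least $1-\delta$ all phases are accurate, and then all are good. Almost surely, all but finitely many phases are accurate, and then all but finitely many are good.

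*Step 2: the rate.* Let round $k$ belong to a good phase $m$. The profile $x^{(k)}$ is a queried point, so Theorem 1(ii) with $\epsilon=\epsilon_m$ gives
$$\mathrm{dist}(0,\mathbb Tx^{(k)})\le16q_m\mu_mD+\mu_mD\le17q_m\mu_mD=102\,q_m^4\epsilon_m.\tag{12}$$
Phase $j$ makes $K_j^{H_j+1}\ge q_j^{H_j}\ge2^j$ queries. Hence $k\ge2^{m-1}$ and $q_m\le\log_2(4k)$.

At least one term on the right of (11) is at least $k/2$. If the second is, then $\epsilon_m\le\kappa\beta_k\sqrt{2N\Gamma_k/k}$. Since $102\sqrt2<145$, (12) bounds $\mathrm{res}(x^{(k)})$ by the first term of (4).

Otherwise, $Q_m\ge k/(8\Delta)$. We have $\log_2K_m=(1+o(1))\log_2q_m$ and $H_m+1\le m/\log_2q_m+2$. Therefore $Q_m\le2^{(1+o(1))m}$, and
$$C'_\alpha=\sup_m q_m2^{-m}Q_m^\alpha$$
is finite and depends only on $\alpha$. Now (12) gives
$$\mathrm{res}(x^{(k)})\le34LR\,q_m2^{-m}\le34C'_\alpha LR\,(8\Delta/k)^\alpha.$$
This proves (4) in every good phase, with $C_\alpha=272\,C'_\alpha$.

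*Step 3: convergence.* Suppose phases $m-1$ and $m$ are good, and round $k$ belongs to phase $m$. The distance bounds in Theorem 1 give
$$\|x^{(k)}-x_{\mu_m,c}\|\le\frac{6D}{\Lambda_{m-1}}+\|x_{\mu_{m-1},c}-x_{\mu_m,c}\|+\frac{18D}{q_m}.$$
By Lemma 3, $m\to\infty$ as $k\to\infty$. By (6), the right side tends to zero and $x_{\mu_m,c}\to x^*$. ∎

### C. Parameter Identification and Lower Bounds

By (1), for all $x,x',y\in\mathcal X$,
$$\begin{aligned}\Psi(x';x')-\Psi(y;x')&\le\Psi(x';x)-\Psi(y;x)+LD\|x-x'\|\\&\le\Psi(x;x)-\Psi(y;x)+2LD\|x-x'\|.\end{aligned}\tag{13}$$
In particular, the gap is Lipschitz on $\mathcal X$.

*Proof of Theorem 3.* Assumption 5 holds along the rounds used by Algorithm 1, so Theorem 2 applies to them. Since $\|\check x^{(k)}-x^{(k)}\|\le\theta_kD$, the claims about $\check x^{(k)}$ follow from Theorem 2 and (13).

As $\ell_i$ is affine,
$$\theta_t\ell_i(v^{(t)})=\ell_i(\check x^{(t)})-(1-\theta_t)\ell_i(x^{(t)}).$$
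The matrix $\check V_i^{(k)}$ formed from all $2k$ regressors therefore satisfies
$$\check V_i^{(k)}\succeq\frac{\theta_k^2}2\sum_{t\le k}\ell_i(v^{(t)})\ell_i(v^{(t)})^T.$$
The summands are i.i.d. Their mean is positive definite, because a nonzero affine function cannot vanish on a set with nonempty interior. By the strong law of large numbers, the least eigenvalue of $\check V_i^{(k)}$ is eventually at least a positive constant times $k\theta_k^2$. Lemma 1(i), applied to all rounds, gives $\|\check w_i^{(k)}-w_i^*\|_{\check V_i^{(k)}}=O(\sqrt{\log k})$ almost surely. The two bounds prove the last claim. ∎

*Proof of Theorem 4.* Both parts use standard change-of-measure arguments.

(i) Let $\tau=\sigma/(2\sqrt k)$, and let each $\bar s_i$ be constant, equal to $\tau$ or $-\tau$. These games are monotone. The gain of player $i$ from deviating is $\tau x_i$ or $\tau(1-x_i)$, respectively.

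If two sign vectors differ in one entry, the laws of the first $k$ rounds have Kullback–Leibler divergence at most $2k\tau^2/\sigma^2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The expected gain of player $i$, averaged over its two signs, is thus at least $\tau/4$.

Averaging over all players and signs gives a game with $\mathbb E[\mathrm{gap}(x^{(k)})]\ge\tau/4$. Since the gap is at most $\tau$, it is at least $\tau/8$ with probability at least $1/8$.

(ii) Suppose $a+b>\frac12$. Choose $b'$ with $\max\{0,\frac12-a\}<b'<b$, and put
$$\tau_k=k^{-b'},\qquad I_k=\sigma^{-2}\sum_{t\le k}(x_2^{(t)})^2.$$
Player 2 gains at least $x_2$ by deviating to zero, so $x_2\le2\,\mathrm{gap}(x)$. Hence $\tau_k^2I_k\to0$ almost surely for every $w$. The events
$$E_k(w)=\{\tau_k^2I_k\le1,\ |\hat w^{(k)}-w|<\tau_k/2\}$$
therefore satisfy $\mathbb P_w(E_k(w))\to1$.

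By bounded convergence, for large $k$ the set of $w$ with $\mathbb P_w(E_k(w))<0.9$ has Lebesgue measure below $\frac14$. Fix such a $k$ with $\tau=\tau_k<\frac12$. Then there is $w\in[0,\frac12]$ such that neither $w$ nor $w+\tau$ is in this set.

Under $\mathbb P_w$, put $M=\sigma^{-2}\sum_{t\le k}x_2^{(t)}\xi_1^{(t)}$. The likelihood ratio of $\mathbb P_{w+\tau}$ to $\mathbb P_w$ on the first $k$ rounds is $Z=\exp(\tau M-\tau^2I_k/2)$. Also $\mathbb E_w\exp(2\tau M-2\tau^2I_k)=1$. For $E=E_k(w+\tau)$, it follows that $\mathbb E_w[Z^2\mathbf 1_E]\le e$. By Cauchy–Schwarz,
$$0.81\le\mathbb P_{w+\tau}(E)^2\le e\,\mathbb P_w(E).$$
But $E$ is disjoint from $E_k(w)$, so $\mathbb P_w(E)\le0.1$, a contradiction. ∎

### D. Extension to Generalized Nash Equilibria with Feasible Play

Impose shared constraints $g(x)\le0$, where $g$ has $M$ components and Jacobian $\nabla g$. Each component is of one of two types:

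- A convex function of $(x_i,x_i^+)$ with Lipschitz gradient. Player $i$ knows it and holds its multiplier.
- A resource constraint $\sum_ja_j^Tx_j-b$. Player $j$ knows $a_j$, and the root knows $b$ and holds the multiplier.

Assume that bounds on these functions, their gradients and their Lipschitz constants are known. Assume also that the players know a point $p\in\mathcal X$ and a number $\zeta>0$ with $g(p)\le-\zeta\mathbf 1$.

A variational stochastic generalized Nash equilibrium (v-SGNE) is a point $x$ such that, for some $\lambda\ge0$,
$$0\in\mathbb Tx+\nabla g(x)^T\lambda,\qquad g(x)\le0,\qquad\lambda^Tg(x)=0.$$
Define $\mathrm{gap}_g$ like $\mathrm{gap}$, with the minimum restricted to $g(y)\le0$.

**Theorem 5.** *Under these conditions and Assumptions 1 to 5, there are distributed dynamics in which every played profile lies in $\mathcal X$ and satisfies $g(x^{(k)})\le0$. Almost surely, $x^{(k)}$ converges to a v-SGNE and $\mathrm{gap}_g(x^{(k)})=O(k^{-1/2}\log^5k)$. The implied constant may depend on the game and the network.*

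The proof recovers feedback at an unplayed point by linearity, a device used for a different purpose by Cai et al. (2025).

*Proof. Step 1: the extended problem.* Let $\bar\lambda=1+LD^2/\zeta$ and $\mathcal Y=[0,\bar\lambda]^M$. Define
$$\tilde\Psi((x,\lambda);(z,\eta))=\Psi(x;z)+\eta^T\nabla g(z)x-\lambda^Tg(z)+\iota_{\mathcal Y}(\lambda).$$
This function is convex in $(x,\lambda)$ and separable across players and multipliers. It satisfies (1) on $\mathcal X\times\mathcal Y$ with a diameter bound $\tilde D$ and a suitable $\tilde L$. Its operator is
$$\tilde{\mathbb T}(x,\lambda)=\big(\mathbb Tx+\nabla g(x)^T\lambda\big)\times\big(-g(x)+N_{\mathcal Y}(\lambda)\big).$$
It is monotone because $\mathbb T$ is monotone and $\lambda^Tg(x)$ is convex–concave.

At a zero $(x,\lambda)$, we have $g(x)\in N_{\mathcal Y}(\lambda)$, so $\lambda^Tg(x)\ge0$. Hence
$$LD^2\ge\Psi(p;x)-\Psi(x;x)\ge\lambda^T\nabla g(x)(x-p)\ge\lambda^T(g(x)-g(p))\ge\zeta\|\lambda\|_1.$$
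The upper bounds on $\lambda$ are therefore inactive, and $x$ is a v-SGNE.

*Step 2: feasible observations.* Run Algorithm 1 on the extended problem, emulating each of its rounds at $(z,\eta)$ by $O(\Delta)$ real rounds. First, the players repeat their last played profile, initially $p$, while they communicate. They send $z_i$ to their neighbors, evaluate $g(z)$, distribute the blocks of $\nabla g(z)^T\eta$, and broadcast
$$v=\max\{0,g_1(z),\dots,g_M(z)\}.$$
With $\theta=v/(v+\zeta)$, they then play
$$z'=(1-\theta)z+\theta p\quad\text{and}\quad z''=(1-\theta)z'+\theta p.$$
Both profiles are feasible by convexity, since $(1-\theta)v-\theta\zeta=0$.

Let $\chi=1+v/\zeta=1/(1-\theta)$, which has a known upper bound $\bar\chi$. Then $z=(1+\chi)z'-\chi z''$. The same combination of the two observed aggregates equals $\bar s_i(z)$ plus conditionally $3\bar\chi\sigma$-sub-Gaussian noise. Player $i$ uses this observation with regressor $\ell_i(z)$, and replaces $\sigma$ by $3\bar\chi\sigma$.

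*Step 3: convergence.* Appendices A and B use only convexity, monotonicity, (1), Lemma 1, and the fact that an answer of error $\epsilon$ perturbs the objective by an $\epsilon$-Lipschitz function. All of these hold here. Thus the emulated iterates $(z^{(j)},\eta^{(j)})$ converge almost surely to a zero of $\tilde{\mathbb T}$, and
$$r_j=\mathrm{dist}\big(0,\tilde{\mathbb T}(z^{(j)},\eta^{(j)})\big)=O(j^{-1/2}\log^5j).$$
Eventually every entry of $\eta^{(j)}$ is below $\bar\lambda$. The elements of $N_{\mathcal Y}(\eta^{(j)})$ are then nonpositive, so $v\le r_j$. Both $z'$ and $z''$ are consequently within $2Dr_j/\zeta$ of $z^{(j)}$.

Write $(z,\eta)=(z^{(j)},\eta^{(j)})$. For any feasible $y$, convexity gives $\eta^T[\nabla g(z)(z-y)-g(z)]\ge-\eta^Tg(y)\ge0$. Therefore
$$\Psi(z;z)-\Psi(y;z)\le\tilde\Psi((z,\eta);(z,\eta))-\tilde\Psi((y,0);(z,\eta))\le\tilde Dr_j.$$
By (13), $\mathrm{gap}_g$ is $O(r_j)$ at $z'$ and $z''$. Each emulated round takes a bounded number of real rounds, which completes the proof. ∎

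### E. Extension to Nonlinear Aggregates

**Theorem 6.** *Replace the affine model by the following one, keeping the other assumptions. Each $x_i^+$ lies in a cube $[-1,1]^{p_i}$ with $p_i\le d-1$. The unknown real function $\bar s_i$ of $x_i^+$ extends holomorphically to a known complex neighborhood of this cube, with a known bound on its modulus. Then Theorem 2 holds for Algorithm 1 with suitable regressors, suitable constants $S$ and $L$, and $\Gamma_k=C\ln^d(2k)$. In particular, $\mathrm{res}(x^{(k)})=O(k^{-1/2}\log^{d+4}k)$ almost surely.*

*Proof.* Cauchy's estimates give a known Lipschitz constant for $\bar s_i$, and hence (1). Expand $\bar s_i=\sum_\nu a_\nu T_\nu$ in tensor-product Chebyshev polynomials. Substitute $(z+z^{-1})/2$ for each variable and apply Cauchy's estimates to the Laurent coefficients. This gives $|a_\nu|\le C_0\varrho^{-2|\nu|}$ for known $C_0$ and $\varrho>1$. Hence $\bar s_i=\langle w_i^*,\ell_i\rangle$, where
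$$\ell_i(x)=[\varrho^{-|\nu|}T_\nu(x_i^+)]_\nu,\qquad w_i^*=[\varrho^{|\nu|}a_\nu]_\nu$$
are square-summable sequences with known norm bounds $B$ and $S$.

The updates (3) become kernel ridge regression. Inequality (10) remains valid in a separable Hilbert space (Abbasi-Yadkori, 2012, Ch. 3), with $\det V_i^{(k)}=\det(I+\mathbf K)$, where $\mathbf K$ is the Gram matrix of the first $k$ regressors.

We bound this determinant by truncation, as in Srinivas et al. (2010). Write $\mathbf K=\mathbf K_1+\mathbf K_2$, where $\mathbf K_1$ uses the indices with $|\nu|\le n_0$. By geometric decay, some $n_0=O(\ln(2k))$ ensures $\mathrm{tr}\,\mathbf K_2\le1$. Concavity of the log-determinant gives
$$\ln\det(I+\mathbf K)\le\ln\det(I+\mathbf K_1)+\mathrm{tr}\,\mathbf K_2\le(n_0+1)^{d-1}\ln(1+kB^2)+1.$$
Thus Lemma 1 holds with $\Gamma_k=C\ln^d(2k)$ for a known $C$. The rest of Appendix B is unchanged. ∎
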